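# Randomized trials with missing outcomes and many categories: the minimax rate at every arrival floor and the exact constant under rare arrival

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced randomized trial records a $d$-valued baseline category and a binary surrogate for each of $n$ units. The binary outcome is missing at random and arrives with probability at least $q$ in every occupied cell. Put $N=nq$ and $\ell=\log(e+N)$. For all $n,d\ge1$ and $0<q\le1$, we prove that the minimax squared error for the average treatment effect is within universal constant factors of
$$\min\{1,N^{-1}\}+(1-q)^2\min\{1,d/(N\ell)\}^2 .$$
An estimator that does not use $q$ attains this rate. Its square root is the optimal order of expected length for honest connected intervals at each fixed coverage level.

When $N\to\infty$ and $q\ell^2\to0$, we also find the leading constant. For every sequence of alphabet sizes, the minimax risk is asymptotic to
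$$\frac1N+\Psi\!\left(\frac{d}{N\log(e+d)}\right)^{2},$$
where $\Psi(z)=(1.0644\ldots)z$ for $z\le0.2344\ldots$ and $\Psi(z)=\operatorname{sech}(z^{-1/2})$ beyond that point. If also $d/(\sqrt N\ell)\to\infty$, we obtain the exact asymptotic length of honest randomized intervals. The risk results extend to observational studies with positivity margin $\epsilon$: the rate for $\epsilon\le1/4$, and the constant when $n\epsilon\to\infty$ and $\epsilon\log^2(n\epsilon)\to0$.

## 1 Introduction

When a trial is analyzed before most outcomes are in, many treatment–baseline–surrogate cells contain enrolled units but no outcome. The population effect depends on the means of those cells. The manuscript [S] studies the resulting loss of precision. Its main theorem shows that the minimax squared error has order
$$r_{n,d,q}=\min\{1,\ N^{-1}+d^2/(N\ell)^2\}$$
under the restriction $q\ell^2\le1/64$. Separate results there treat fixed $q<1/2$, with constants depending on $q$, and alphabets with $d\ge1024n^2$. Section 9 of [S] asks for the rate in the remaining regimes, for the near-complete-arrival threshold along a given alphabet sequence, and for interval lengths outside rare arrival.

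We strengthen the main theorem of [S] in two ways.

First, Theorem 1 removes the restriction. For every $(n,d,q)$, with universal constants, the minimax risk has order
$$r^\star_{n,d,q}=\min\{1,N^{-1}\}+(1-q)^2\min\{1,d/(N\ell)\}^2 .$$
The deficit $1-q$ and the category term multiply, whereas the upper envelope in [S, Theorem 1] takes the smaller of them. For $1-q=n^{-1/4}$ and $d\approx n^{3/4}\log n$, that envelope has order $n^{-1/2}$ and the true risk has order $n^{-1}$. With Corollary 1 and Theorem 3, this answers the three questions above.

Second, Theorem 2 replaces the order comparison by an asymptotic equality when $N\to\infty$ and $q\ell^2\to0$. This condition is slightly stronger than the one in [S], but it places no restriction on $d$. The formula describes both transitions located in [S]: the loss of the parametric rate at $d\asymp\sqrt N\log N$ and the loss of consistency at $d\asymp N\log N$.

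The proofs use entire functions in place of polynomials. The estimator reweights cell means so that the bias in a cell is a cosine of the square root of its arrival intensity. The lower bound places intensities at the extrema of that cosine and gives them outcomes of alternating sign. The two arguments meet at the same frequency, which determines the constant.

Sections 2 and 3 cover earlier work and the model. Sections 4–7 present point risk, the estimator, intervals, and the observational extension. Section 8 lists limitations, and the appendices contain the proofs.

## 2 Related work

The closest work is [S]. We use its model and three of its devices: averaging over a capped Poisson prefix, bounding interval length through a path of priors, and synthetic assignment. The kernel behind Theorem 1 is the large-degree limit of its Chebyshev needle polynomial.

For observational data with a discrete confounder, Zeng et al. [2026, Theorems 1–2] bound the plug-in risk by a multiple of $(n\epsilon)^{-1}+d^2/(n\epsilon)^2$. At fixed $\epsilon$ and for $d\lesssim n\log n$, they prove a lower bound of order $n^{-1}+d^2/(n\log n)^2$. Tan and Syrgkanis [2026, Section 6.2] and [S, Theorem 8] give matching estimators at fixed $\epsilon$. Theorem 4 determines the dependence on $\epsilon\le1/4$, and the leading constant when $\epsilon$ vanishes fast enough.

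Polynomial bias correction and its dual priors were developed for discrete functionals by Jiao et al. [2015] and Wu and Yang [2016, 2019]. From Wu and Yang we take the ideas of weighting counts without sample splitting and of using unnormalized priors under Poisson sampling. Ma et al. [2022] rescale empirical means by Chebyshev weights in off-policy evaluation with a known exploration floor. Their target weights are known, whereas our cell masses are not. These papers do not determine leading constants for the risk.

Cai and Low [2011] obtained an exact constant for a nonsmooth Gaussian functional from an extremal approximation problem. Polyanskiy and Wu [2019] use complex analysis to obtain rates for functionals of mixtures. The function $\cos\sqrt{\xi^2-u^2}/\cosh u$ is the classical limit of the extremal Chebyshev polynomials [van der Maas, 1954]. Residue formulas with denominator $\sin\xi$ are standard for entire functions of exponential type [Boas, 1954].

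## 3 Experiment, identification, and risk

The constants $c,C$, and those implicit in $\asymp$, are universal unless a dependence is indicated. We write $a\sim b$ for $a/b\to1$.

**Definition 1** (Arrival-floor model). Let $X\in\{0,\dots,d-1\}$, let $A,S(0),S(1),Y(0),Y(1),R$ be binary, and put $S=S(A)$ and $Y=Y(A)$. Their law belongs to $\mathcal M^+_{n,d,q}$ if the following hold.

- **(Assignment.)** $A$ is a fair coin, independent of $(X,S(0),S(1),Y(0),Y(1))$.
- **(Missing at random.)** $R$ and $Y$ are independent given $(A,X,S)$.
- **(Floor.)** Each cell $j=(a,x,s)$ with mass $p_j>0$ has arrival probability $\rho_j=P(R=1\mid j)\ge q$.

The data $O_1,\dots,O_n$ are independent copies of $(X,A,S,R,RY)$.

Put $Z=(2A-1)(2Y-1)$, and let $\mu_j=E[Z\mid j]=E[Z\mid j,R=1]$ on occupied cells. Randomization gives
$$\tau:=E[Y(1)-Y(0)]=EZ=\sum_jp_j\mu_j ,$$
a sum over at most $4d$ cells.

**Definition 2** (Risks). $\mathfrak R^+_{n,d,q}$ is the minimax squared error for $\tau$ over $\mathcal M^+_{n,d,q}$. For $\alpha\in(0,1)$, $\mathfrak L^+_{n,d,q,\alpha}$ is the minimax expected length among intervals in $[-1,1]$ that are *honest*, meaning that they cover $\tau$ with probability at least $1-\alpha$ throughout the model. Both criteria allow randomized procedures.

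When $q\ell^2\le1/64$, these are the rare-arrival criteria of [S].

**Definition 3** (Rate and profile). Set
$$\Delta=(1-q)\min\{1,d/(N\ell)\},\qquad r^\star_{n,d,q}=\min\{1,N^{-1}\}+\Delta^2 .$$
Let $u_*=2.0653\ldots$ be the positive root of $u\tanh u=2$, and put $c_*=u_*^2\operatorname{sech}u_*=1.0644\ldots$. Define
$$\Psi(z)=\begin{cases}c_*z,&0\le z\le u_*^{-2},\\ \operatorname{sech}(z^{-1/2}),&z\ge u_*^{-2},\end{cases}\qquad b=\Psi\!\left(\frac d{N\log(e+d)}\right).$$

## 4 Point estimation across arrival regimes

### 4.1 Every arrival floor

**Theorem 1** (Minimax rate on the whole domain). *There are universal constants $0<c\le C$ such that, for all $n,d\ge1$ and $0<q\le1$,*
$$c\,r^\star_{n,d,q}\le\mathfrak R^+_{n,d,q}\le C\,r^\star_{n,d,q}.$$
*Algorithm 1 with tuning (I), which depends only on $n$ and $d$, attains the upper bound simultaneously for all $q$.*

The phase boundaries follow at once.

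**Corollary 1** (Phase boundaries). *Along any sequence with $N\to\infty$, the risk tends to zero if and only if $\Delta\to0$. It has order $N^{-1}$ if and only if*
$$1-q=O\big(N^{-1/2}+\sqrt N\,\ell/d\big).$$

The theorem also shows that the order $n^{-1}+(1-q)^2$, proved in [S] for $d\ge1024n^2$, holds as soon as $d\ge n\log(e+n)$.

### 4.2 The exact risk under rare arrival

**Theorem 2** (Exact asymptotic minimax risk). *Consider any sequence of triples $(n,d,q)$ satisfying:*

- ***(Effective sample size.)*** $N\to\infty$.
- ***(Rare arrival.)*** $q\ell^2\to0$.

*Then*
$$\mathfrak R^+_{n,d,q}\sim N^{-1}+b^2 .$$
*For each fixed $\beta\in(0,1)$, Algorithm 1 with tuning (II) has worst-case risk at most $(\beta^{-6}+o(1))(N^{-1}+b^2)$.*

Table 1 lists special cases. Its third row shows that $\mathfrak R^+_{n,d,q}/r_{n,d,q}$ has no single limit, because the logarithm in the exact formula is that of the alphabet size.

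**Table 1.** The risk under the conditions of Theorem 2, with $0<\lambda<\infty$.

| Alphabet size | Asymptotic minimax risk |
|---|---|
| $d=o(\sqrt N\log N)$ | $1/N$ |
| $d\sim\lambda\sqrt N\log N$ | $(1+4c_*^2\lambda^2)/N$ |
| $d=N^{a+o(1)}$, $1/2<a<1$ | $(c_*/a)^2\,d^2/(N\log N)^2$ |
| $d\sim\lambda N\log N$ | $\Psi(\lambda)^2$ |
| $d/(N\log N)\to\infty$ | $1$ |

## 5 A constructive estimator

For complex $z$, write $\iota(z)=|\operatorname{Im}\sqrt z|$, so that $2\iota(z)^2=|z|-\operatorname{Re}z$.

**Definition 4** (Kernel). A *$\sigma$-kernel* is an entire function $F$, real on the real axis, with $F(0)=1$ and $|F(z)|\le e^{\sigma\iota(z)}$ for all $z$. In particular $|F|\le1$ on $[0,\infty)$.

**Algorithm 1** (Reweighted cell means). The inputs are $\beta\in(0,1)$, $\sigma>0$, and $\sigma$-kernels $F_0,F_1,\dots$. Put $m=\beta n$ and
$$\psi_i(k)=\frac{d^k}{dz^k}\big[e^{\beta z}F_i(z)\big]_{z=0}=\sum_{r=0}^k\binom kr\beta^{k-r}F_i^{(r)}(0).$$

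1. For a list of records, let $K_j$ and $M_j$ count the arrived and missing outcomes in cell $j$. Let $\bar Z_j$ be the mean of $Z$ over the arrivals, or zero if there are none. Define
$$T=\frac1m\sum_j\bar Z_j\big\{K_j+M_j-M_j\psi_{M_j-1}(K_j)\big\},\tag{1}$$
where the last term is zero when $M_j=0$.
2. Let $L\sim\operatorname{Poisson}(m)$ be independent of the data. If $L\le n$, let $\tilde\tau$ be $T(O_1,\dots,O_L)$ clipped to $[-1,1]$. Otherwise set $\tilde\tau=0$.
3. Report $\hat\tau=E[\tilde\tau\mid O_1,\dots,O_n]$.

Adding a record changes one summand of (1). Hence $\hat\tau$ can be computed in one pass through the data, with at most $n$ evaluations of the weights $\psi_i(k)$.

**Tuning (I).** Take $\beta=1/2$, $\sigma^2=\frac14\log(e+\min\{d,n\})$, and, for every $i$,
$$F_i(z)=\left(\frac{\sin(\sigma\sqrt z/2)}{\sigma\sqrt z/2}\right)^2 .$$

**Tuning (II).** For $N>1$, put $d_*=\min\{N,\max(d,\sqrt N)\}$ and $\Lambda=\log d_*$. Take $\sigma^2=4\beta^2\Lambda$ and
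$$F_i(z)=\frac{\cos\sqrt{\sigma^2(z-qi)}}{\cosh\sqrt{\sigma^2qi}} .$$

The correction in (1) multiplies only the missing count, which produces the factor $1-q$ in Theorem 1. Under (II), the missing count also supplies an approximate lower bound $qM_j$ on the arrival intensity of the cell, and the kernel is small above that bound.

## 6 Honest intervals

**Theorem 3** (Optimal expected length). *Fix $\alpha\in(0,1)$.*

*(a) There are constants $0<c_\alpha\le C_\alpha$ such that, for all $n,d\ge1$ and $0<q\le1$,*
$$c_\alpha\sqrt{r^\star_{n,d,q}}\le\mathfrak L^+_{n,d,q,\alpha}\le C_\alpha\sqrt{r^\star_{n,d,q}}.$$

*(b) If $N\to\infty$, $q\ell^2\to0$, and $d/(\sqrt N\ell)\to\infty$, then $\mathfrak L^+_{n,d,q,\alpha}\sim2(1-\alpha)\,b$.*

A deterministic interval centered at $\hat\tau$ attains (a). The procedure attaining (b) is randomized. Both use $q$ to set their radius.

## 7 An observational extension

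Observe $n$ independent copies of $(X,B,Y)$, where $X$ takes $d$ values and $B,Y$ are binary. Assume $\epsilon\le P(B=1\mid X)\le1-\epsilon$. Let $\mathfrak R^Z_{n,d,\epsilon}$ be the minimax squared error for
$$\theta_Z=E\big\{E[Y\mid X,B=1]-E[Y\mid X,B=0]\big\}.$$
Under consistency and unconfoundedness, $\theta_Z$ is the average treatment effect.

**Theorem 4** (Weak positivity). *Put $N=n\epsilon$ and $\ell=\log(e+N)$.*

*(a) For all $n,d\ge1$ and $0<\epsilon\le1/4$, with universal constants,*
$$\mathfrak R^Z_{n,d,\epsilon}\asymp\min\{1,\ N^{-1}+d^2/(N\ell)^2\}.$$

*(b) If $N\to\infty$ and $\epsilon\ell^2\to0$, then, for any alphabet sizes,*
$$\mathfrak R^Z_{n,d,\epsilon}\sim\frac1{4N}+\frac14\,\Psi\!\left(\frac d{4N\log(e+d)}\right)^2 .$$

## 8 Limitations and open questions

The upper bound in Theorem 2 needs only $q\ell\to0$. The lower bound uses $q\ell^2\to0$ to ensure that each difficult cell has many more than $\log N$ enrolled units. When $q\ell^2$ does not vanish, and in particular at fixed $q$, we determine the order of the risk but not its constant. The exact interval length for $d=O(\sqrt N\ell)$ and the observational problem as $\epsilon\to1/2$ are also not treated.

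We give no rate of convergence for the asymptotic equalities and make no claim about moderate sample sizes. Unlike the proofs in [S], ours have not been machine-checked.

# Appendices

## A Preliminaries

**Lemma 1** (The profile). *Let $\phi(y)=y\operatorname{sech}\sqrt y$ and $\bar\phi(y)=\phi(\min\{y,u_*^2\})$.*

*(a) The function $\bar\phi$ is a nondecreasing concave majorant of $\phi$, and $\Psi(z)=z\bar\phi(1/z)$. Moreover, $\Psi(z)\asymp\min\{1,z\}$, and $\Psi(z)\le\Psi(\lambda z)\le\lambda\Psi(z)$ for $\lambda\ge1$.*

*(b) Fix $a>0$ and let $N\to\infty$. The quantities $\Psi(ad/\{N\log(e+d)\})$ and $\Psi(ad/(N\Lambda))$ are both $o(N^{-1/2})$ when $d\le\sqrt N$. Their ratio tends to one when $d\ge\sqrt N$.*

*Proof.* (a) With $u=\sqrt y$, we have $\phi'(y)=(1-\frac12u\tanh u)\operatorname{sech}u$. On $[0,u_*]$ both factors are nonnegative and decreasing, and beyond $u_*$ the product is negative. This gives the properties of $\bar\phi$. Those of $\Psi$ follow, using $\bar\phi(0)=0$.

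(b) The map $d\mapsto d/\log(e+d)$ is increasing, and $\frac12\log N\le\Lambda\le\log N$. This handles $d\le\sqrt N$. For $\sqrt N\le d\le N\ell^2$ we have $\Lambda\sim\log(e+d)$, and (a) applies. For $d>N\ell^2$ both quantities tend to one. ∎

**Lemma 2** (Length comparisons). *Let $\mathfrak R$ and $\mathfrak L_\alpha$ be the criteria of Definition 2 over any submodel.*

*(a) $\mathfrak L_\alpha\le2\sqrt{\mathfrak R/\alpha}$.*

*(b) Let $\delta,\gamma>0$. For $h\in[-1,1]$, let $\Gamma_h$ be a prior on the submodel and $Q_h$ the induced law of the sample. Suppose that, for every $h$,*
$$\operatorname{TV}(Q_h,Q_0)\le\gamma,\qquad\Gamma_h(|\tau-h\delta|>\gamma\delta)\le\gamma .$$
*Then $\mathfrak L_\alpha\ge2\delta(1-\alpha-3\gamma)$.*

*Proof.* (a) If an estimator has worst-case risk $\varrho$, Markov's inequality shows that the interval of radius $\sqrt{\varrho/\alpha}$ around it is honest.

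(b) An honest interval $I$ lies within distance $\gamma\delta$ of $h\delta$ with probability at least $1-\alpha-\gamma$ under $Q_h$. Under $Q_0$ that probability is at least $1-\alpha-2\gamma$, since randomization does not increase total variation. Integrating over $h\delta\in[-\delta,\delta]$ gives
$$E_{Q_0}|I|+2\gamma\delta\ge2\delta(1-\alpha-2\gamma).\qquad∎$$

## B Risk certificates for the estimator

### B.1 Kernels and weights

Both tunings use $\sigma$-kernels. For (I), use $|\xi^{-1}\sin\xi|=|\int_0^1\cos(r\xi)\,dr|\le e^{|\operatorname{Im}\xi|}$. For (II), put $v=\sigma^2qi$. The triangle inequality gives $\iota(\sigma^2z-v)^2\le\sigma^2\iota(z)^2+v$, so
$$\big|\cos\sqrt{\sigma^2z-v}\big|\le\cosh\big(\sqrt v+\sigma\iota(z)\big)\le e^{\sigma\iota(z)}\cosh\sqrt v .$$

**Lemma 3** (Weights). *For all $i,k\ge0$ and $K\sim\operatorname{Poisson}(t)$,*
$$\psi_i(0)=1,\qquad E\psi_i(K)=e^{-(1-\beta)t}F_i(t),\qquad\psi_i(k)^2\le e^2(k+1)\beta^{2k}e^{\sigma^2/(4\beta)} .$$

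*Proof.* The identities come from the Taylor series of $e^{\beta z}F_i(z)$. Next,
$$|e^{\beta z}F_i(z)|\le\exp\{\beta|z|-2\beta\iota(z)^2+\sigma\iota(z)\}\le\exp\{\beta|z|+\sigma^2/(8\beta)\}.$$
For $k\ge1$, apply Cauchy's estimate on $|z|=k/\beta$ together with $k!\le e\,k^{k+1/2}e^{-k}$. ∎

### B.2 Bias and variance

A *Poisson array with $D$ cells and floor $q$* consists of independent cells $j=1,\dots,D$ of the following form. The counts $K_j\sim\operatorname{Poisson}(t_j)$ and $M_j\sim\operatorname{Poisson}(w_j)$ are independent. Given the counts, $\bar Z_j$ averages $K_j$ independent signs with mean $\mu_j$. The intensities satisfy
$$\sum_j(t_j+w_j)=m,\qquad t_j\ge q(t_j+w_j).$$
The target of the array is $\tau=m^{-1}\sum_j(t_j+w_j)\mu_j$. Cells of zero intensity are ignored.

A trial sample of size $L\sim\operatorname{Poisson}(m)$ gives such an array, with $D=4d$, $t_j=mp_j\rho_j$, and $w_j=mp_j(1-\rho_j)$. Clipping and conditional averaging do not increase squared error, and the loss on $\{L>n\}$ is at most one. A Chernoff bound therefore gives
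$$E(\hat\tau-\tau)^2\le E(T-\tau)^2+e^{-(\beta-1-\log\beta)n},\tag{2}$$
where $T$ is evaluated on the array.

**Lemma 4** (Array certificate). *For any such array and any $\sigma$-kernels,*
$$|ET-\tau|\le\frac1m\sum_jw_je^{-(1-\beta)t_j}E|F_{M_j}(t_j)|,\tag{3}$$
$$\operatorname{sd}(T)\le\frac1{\sqrt{mq}}+C_\beta\left[e^{\sigma^2/(4\beta)}\,\frac{1-q}{mq}\min\Big\{1,\frac D{mq}\Big\}\right]^{1/2}.\tag{4}$$

*Proof.*

1. *Bias.* The braces in (1) vanish when $K_j=0$. We may therefore reset $\bar Z_j=\mu_j$ on that event, so that $E[\bar Z_j\mid K_j,M_j]=\mu_j$. The Poisson identity $E[M_jf(M_j-1)]=w_jEf(M_j)$ and Lemma 3 now give (3).

2. *Uncorrected term.* Drop the index $j$, and put $a=\min\{1,1/t\}$ and $g=E[K^{-1};K\ge1]$. For $k\ge1$,
$$\frac1k\le\frac2{k+1},\qquad\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)} .$$
Hence $g\le\min\{1,\ 2/t,\ 1/t+3/t^2\}$, which gives $g\le2a$ and $g\le(1+3a)/t$. Since $1+w/t\le1/q$,
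$$E\Big[\frac{(K+M)^2}K;K\ge1\Big]\le t+2w+(w+w^2)g\le\frac{(t+w)^2}t+\frac{3wa}q\le\frac{t+w+3wa}q .$$
The variance of $(K+M)\bar Z$ is $\mu^2(t+w)$ plus $1-\mu^2$ times the left side. It is therefore at most $(t+w+3wa)/q$.

3. *Correction term.* We have $E[(K+1)\beta^{2K}]=(1+\beta^2t)e^{-(1-\beta^2)t}$ and $1+w\le(1+t)/q$. By Lemma 3,
$$E[M^2\psi_{M-1}(K)^2]\le e^{2+\sigma^2/(4\beta)}\,\frac wq\,(1+t)^2e^{-(1-\beta^2)t}\le C_\beta\,e^{\sigma^2/(4\beta)}\,\frac{wa}q .$$

4. *Aggregation.* The floor gives $\sum_jw_ja_j\le(1-q)\min\{m,D/q\}$. Sum the bounds of steps 2 and 3 over the independent cells. The triangle inequality for standard deviations then gives (4). ∎

### B.3 The sharp tuning

**Lemma 5** (Sharp certificate). *Fix $\beta$, use tuning (II), and let $N\to\infty$ and $q\ell\to0$. Let $d\le D\le4d$ and $\bar b=\Psi(D/(4N\Lambda))$. Uniformly over arrays with $D$ cells and floor $q$,*
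$$|ET-\tau|\le(\beta^{-3}+o(1))\,\bar b,\qquad\operatorname{sd}(T)\le(\beta N)^{-1/2}+o(N^{-1/2}+\bar b).$$

*Proof.*

1. *One cell.* Put $\zeta=\sigma^2q$. It tends to zero, so assume $\zeta\le1$. Let $y=\zeta w$ and $V=\zeta M$, so that $EV=y$ and $\operatorname{Var}V=\zeta y$. Since $\sigma^2t\ge y$,
$$|F_M(t)|\le G(V),\qquad G(v)=\frac{\cosh\sqrt{(v-y)_+}}{\cosh\sqrt v}\le1 .$$
The derivative of $\log\cosh\sqrt v$ lies in $[0,1/2]$, so $|G'|\le G/2$. Also $G(y)=\operatorname{sech}\sqrt y$. For $y\le1$, these facts give $EG(V)\le G(y)+\sqrt\zeta/2$.

   For $y>1$, on the set $|v-y|\le y/2$ we have
$$G(v)\le2\exp\big\{\sqrt{(v-y)_+}-\sqrt v\big\}\le2e^{-\sqrt y/2}.$$
Use the derivative bound on this set and Chebyshev's inequality outside it. The result is
$$EG(V)\le G(y)+e^{-\sqrt y/2}\sqrt{\zeta y}+4\zeta/y .$$
Because $\bar\phi(y)\ge\min\{y,1\}\operatorname{sech}1$, both cases give
$$y\,E|F_M(t)|\le(1+C\sqrt\zeta)\,\bar\phi(y).$$

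2. *All cells.* We have $\sum_jy_j\le\zeta m=4\beta^3N\Lambda$. By (3), Jensen's inequality, and Lemma 1(a),
$$|ET-\tau|\le(1+C\sqrt\zeta)\frac D{\zeta m}\,\bar\phi\Big(\frac{\zeta m}D\Big)=(1+C\sqrt\zeta)\,\Psi\Big(\frac D{4\beta^3N\Lambda}\Big)\le(1+C\sqrt\zeta)\beta^{-3}\bar b .$$

3. *Variance.* Here $e^{\sigma^2/(4\beta)}=d_*^\beta$ and $\bar b\asymp\min\{1,d/(N\ell)\}$. Since $d_*\ge\sqrt N$,
$$\frac{d_*^\beta}N\min\Big\{1,\frac dN\Big\}\le d_*^{\beta-1}\Big(\frac{d_*}N\Big)^2\le N^{(\beta-1)/2}\big(N^{-1}+C\ell^2\bar b^2\big)=o(N^{-1}+\bar b^2).\tag{5}$$
Insert this into (4). ∎

## C Lower bounds with all memberships observed

### C.1 Alternating measures

Write $\mathsf p_k(z)=e^{-z}z^k/k!$.

**Lemma 6** (Alternating measures). *Fix $u>0$ and put $t_0=u^2/\sigma^2$. For all $\sigma\ge\sigma_0(u)$, there are a signed measure $\nu$ with $|\nu|(\mathbb R)=1$ and a probability measure $\omega$, both on $[t_0,\infty)$, such that*
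$$\Big|\int\mathsf p_k\,d\nu\Big|\le e^{-\sigma^2/8}\int\mathsf p_k\,d\omega\qquad(k\ge1).\tag{6}$$
*They can be chosen to satisfy either one of the following.*

*(a) $\nu(\mathbb R)=\operatorname{sech}u$.*

*(b) For $u=1$: $\nu(\mathbb R)$ equals a universal constant $e_0>0$, $\int t\,d\nu=0$, and $\int t^2\,d|\nu|\le Ct_0^2$.*

*Proof.*

1. *Construction.* Let $U(\xi)=1$ for (a) and $U(\xi)=(\xi^2-1)(\xi^2-4)$ for (b). Set
$$t(\xi)=\frac{u^2+\xi^2}{\sigma^2},\qquad\Phi(\xi)=\frac1{(u^2+\xi^2)\,U(\xi)\sin\xi}.$$
The real poles of $\Phi$ are simple. Let $c_\xi$ be their residues and put $\Sigma=\sum|c_\xi|$, which is finite and does not depend on $\sigma$. Define $\nu=\Sigma^{-1}\sum c_\xi\delta_{t(\xi)}$. As $\Phi$ is odd, $c_{-\xi}=c_\xi$, so $|\nu|(\mathbb R)=1$.

2. *Moments.* On the boundary of the square with corners $(r+\frac12)\pi(\pm1\pm i)$, $r\in\mathbb N$, we have $|\sin\xi|\ge1$. The integral of $\Phi$ over that boundary tends to zero, so all residues sum to zero. Evaluating the two at $\pm iu$ gives
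$$\sum c_\xi=\frac1{u\,U(iu)\sinh u}>0 .$$
In case (a), $\Sigma=\sum_{r\in\mathbb Z}(u^2+\pi^2r^2)^{-1}=u^{-1}\coth u$, and hence $\nu(\mathbb R)=\operatorname{sech}u$. In case (b), $t(\xi)\Phi(\xi)$ has only real poles and is $O(r^{-4})$ on the squares, so $\int t\,d\nu=0$. The second-moment bound follows from $|c_{\pi r}|=O(r^{-6})$.

3. *The strip.* Put $H=\sigma^2/4$, and assume $H\ge\max\{1,2u\}$. For $|\operatorname{Im}\xi|\le H$ we have $|t(\xi)|-\operatorname{Re}t(\xi)\le2H^2/\sigma^2$. Therefore
$$|\mathsf p_k(t(\xi))|\le e^{\sigma^2/8}\,\mathsf p_k(|t(\xi)|).$$
For $k\ge1$, the function $\mathsf p_k(t(\xi))\Phi(\xi)$ has only real poles. Integrate it around the rectangle $|\operatorname{Re}\xi|\le(r+\frac12)\pi$, $|\operatorname{Im}\xi|\le H$. The vertical sides vanish as $r\to\infty$. On the horizontal sides,
$$|\sin\xi|\ge e^H/4,\qquad|U(\xi)|\ge1,\qquad|u^2+\xi^2|\ge\tfrac34|\xi|^2\ge u^2 .$$
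Let $\omega$ be the law of $|t(W+iH)|$, where $W$ has density $H/\{\pi(w^2+H^2)\}$. It is carried by $[t_0,\infty)$, and the residue theorem gives
$$\Big|\int\mathsf p_k\,d\nu\Big|\le\frac{16}{3\Sigma H}\,e^{-\sigma^2/8}\int\mathsf p_k\,d\omega .$$
The prefactor is at most one for large $\sigma$. ∎

Fix $\eta\in[0,1)$. For $h\in[-1,1]$, define a probability law for a pair $(t,\mu)\in[t_0,\infty)\times\{-1,1\}$ by
$$\Pi_h(dt,\{\mu\})=\tfrac12\big\{(1-\eta)(|\nu|+h\mu\nu)+\eta\omega\big\}(dt).$$
The law of $t$ does not depend on $h$, and $E_h\mu=h(1-\eta)\nu(\mathbb R)$. Given $(t,\mu)$, draw $K\sim\operatorname{Poisson}(t)$. Let $f_h$ be the marginal law of the *signed count* $\mu K$.

**Lemma 7** (Signed counts). *For every $J\ge1$ and $h\in[-1,1]$, the distance $\operatorname{TV}(f_h^{\otimes J},f_0^{\otimes J})$ is at most $Je^{-\sigma^2/8}$. If $\eta>0$, it is also at most $\{\exp(J\eta^{-2}e^{-\sigma^2/4})-1\}^{1/2}$.*

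*Proof.* We have $f_h(0)=f_0(0)$. For $k\ge1$, (6) and the definition of $\Pi_0$ give
$$|f_h(\pm k)-f_0(\pm k)|\le\tfrac12e^{-\sigma^2/8}\int\mathsf p_k\,d\omega,\qquad f_0(\pm k)\ge\tfrac\eta2\int\mathsf p_k\,d\omega .$$
Summing the first inequality and using subadditivity proves the first bound. Together the two inequalities give $\chi^2(f_h\|f_0)\le\eta^{-2}e^{-\sigma^2/4}$. The second bound follows because $1+\chi^2$ multiplies over products. ∎

### C.2 One category

For $|\vartheta|<1$, define $P_\vartheta$ as follows. The baseline category is constant and both surrogates are zero. The outcomes are $Y(1)\sim\operatorname{Bernoulli}((1+\vartheta)/2)$ and $Y(0)=1-Y(1)$. Arrival is an independent $\operatorname{Bernoulli}(q)$ variable. Then $\tau=\vartheta$.

**Lemma 8** (One-category bounds).

*(a) Over the family $\{P_\vartheta\}$, $\mathfrak L_\alpha\ge c_\alpha\min\{1,N^{-1/2}\}$ and $\mathfrak R\ge c\min\{1,N^{-1}\}$.*

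*(b) Let $N\to\infty$ and $a=N^{-1/4}$. Under the prior density $a^{-1}\cos^2\{\pi\vartheta/(2a)\}$ on $[-a,a]$, the Bayes risk for $\vartheta$ is at least $(1-o(1))/N$.*

*Proof.* (a) For one observed record, the $\chi^2$ divergence of $P_\vartheta$ from $P_0$ is $q\vartheta^2$. Take $\gamma=(1-\alpha)/6$, $\delta=\gamma\min\{1,N^{-1/2}\}$, and $\Gamma_h$ the point mass at $P_{h\delta}$. Then $\operatorname{TV}(Q_h,Q_0)\le\frac12(e^{\gamma^2}-1)^{1/2}\le\gamma$. Apply Lemma 2.

(b) The sample has Fisher information $N/(1-\vartheta^2)$, and the prior has information $\pi^2/a^2$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk below by the reciprocal of the mean sample information plus the prior information. That reciprocal is at least $\{N/(1-a^2)+\pi^2/a^2\}^{-1}$. ∎

### C.3 Many categories at an arbitrary floor

The next prior randomizes the cell masses while holding the intensity of missing records fixed. This is what removes the restriction on $q$.

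**Proposition 1** (Lower bound on the whole domain). *For all $n,d,q$, we have $\mathfrak L^+_{n,d,q,\alpha}\ge c_\alpha\sqrt{r^\star_{n,d,q}}$.*

*Proof.* Put $\gamma=(1-\alpha)/6$, and let $C_0$ be a large constant depending on $\alpha$. If $N\Delta^2<C_0$, then $\Delta^2\le C_0\min\{1,N^{-1}\}$, and Lemma 8(a) suffices. Assume $N\Delta^2\ge C_0$. Then $q<1$ and $N,d\ge C_0$, and it suffices to bound the length below by $c_\alpha\Delta$.

1. *Priors.* Use Lemma 6(b) with $\sigma^2=24\ell$, and take $\eta=0$. Put
$$w=t_0(1-q)/q,\qquad J=\min\{d-1,\lfloor N\ell\rfloor\}\ge\tfrac12\min\{d,N\ell\}.$$
Draw $(t_j,\mu_j)$, $1\le j\le J$, independently from $\Pi_h$, and set $W=2n+\sum_j(t_j+w)$. All surrogates are zero. Category $j$ has mass $(t_j+w)/W$, outcomes $Y(1)=1-Y(0)=(1+\mu_j)/2$, and arrival probability $t_j/(t_j+w)\ge q$. Category $0$ has mass $2n/W$ and conditional law $P_0$. The resulting law lies in the model, and
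$$\tau=V/W,\qquad V=\sum_j(t_j+w)\mu_j .$$

2. *Concentration.* We have $Jt_0\le N/24$ and $E(t_j+w)^2\le Ct_0^2/q^2$. Hence $2n\le EW\le Cn$, and $EW$ does not depend on $h$. Put $\delta=Jwe_0/EW\le1$. Since $Jw/n=(1-q)J/(24N\ell)$, we get $\delta\asymp\Delta$.

   The identity $\int t\,d\nu=0$ gives $E_h(V-h\delta W)=0$. By independence,
$$E_h(\tau-h\delta)^2\le\frac{\operatorname{Var}_h(V-h\delta W)}{4n^2}\le\frac{CJt_0^2}{N^2}\le\frac CN .$$
Thus $\Gamma_h(|\tau-h\delta|>\gamma\delta)\le C/(\gamma^2C_0)\le\gamma$.

3. *Indistinguishability.* We simulate the sample from the signed counts $\mu_jK_j$. In category $j$, create $K_j$ arrived records with $Z=\mu_j$ and a $\operatorname{Poisson}(w)$ number of missing records, all with fair independent assignments. This uses $\mu_j$ only when $K_j\ge1$. Add a $\operatorname{Poisson}(2n)$ number of category-$0$ records, and shuffle.

   Given the parameters, this list is an i.i.d. sample of size $\operatorname{Poisson}(W)$ from the law of step 1. By Chebyshev's inequality, it has fewer than $n$ records with probability at most $2/n$. Keep its first $n$ records. The rule does not involve $h$, so Lemma 7 gives
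$$\operatorname{TV}(Q_h,Q_0)\le Je^{-3\ell}+4/n\le5/N\le\gamma .$$

Lemma 2(b) now bounds the length below by $(1-\alpha)\delta$. ∎

### C.4 The exact bound under rare arrival

To reach the constant, all four cells of a category must be difficult at once, although the two arms share one baseline distribution. We therefore fix the cell masses and randomize the arrival probabilities.

**Proposition 2** (Sharp lower bounds). *Let $N\to\infty$ and $q\ell^2\to0$, and put $\bar b=\Psi(d/(N\Lambda))$. Then*
$$\mathfrak R^+_{n,d,q}\ge(1-o(1))(N^{-1}+\bar b^2).$$
*If $d\ge\sqrt N$, then also $\mathfrak L^+_{n,d,q,\alpha}\ge\{2(1-\alpha)-o(1)\}\,\bar b$.*

*Proof.* We may argue along subsequences. For $d<\sqrt N$, Lemmas 1(b) and 8(b) give the risk bound. So assume $d\ge\sqrt N$ and $z=d/(N\Lambda)\to z_0\in[0,\infty]$.

1. *Parameters.* Fix $\eta\in(0,1)$. Let $u=\min\{u_*,z_0^{-1/2}\}$ if $z_0<\infty$, and let $u=\eta$ otherwise. Constants below may depend on $u$ and $\eta$. Use Lemma 6(a) with $\sigma^2=4(1+\eta)\Lambda$, and put
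$$\bar n=\frac{(1-\eta)t_0}q,\qquad p=\frac{(1-\eta)\bar n}n,\qquad J=4\min\Big\{d-1,\Big\lfloor\frac1{4p}\Big\rfloor\Big\},\qquad\kappa=Jp\le1 .$$
Then $J\to\infty$, $J=O(d_*\ell)$, and
$$\kappa\sim\min\{1,\ (1-\eta)^2u^2z/(1+\eta)\}.$$
Set $\delta=\kappa(1-\eta)\operatorname{sech}u$. By the choice of $u$, the ratio $\min\{1,u^2z\}\operatorname{sech}(u)/\Psi(z)$ tends to $1$ if $z_0<\infty$, and to $\operatorname{sech}\eta$ otherwise. Hence
$$\liminf\frac\delta{\bar b}\ge\frac{(1-\eta)^3}{1+\eta}\operatorname{sech}\eta .\tag{7}$$

2. *Priors.* Give mass $4p$ to each of $J/4$ categories, and in them let $S(0)=S(1)$ be a fair coin. This creates $J$ rare cells of mass $p$. Draw $(t_j,\mu_j)$ independently from $\Pi_h$ for these cells. In a rare category $x$, set
$$2Y(a)-1=(2a-1)\mu_{(a,x,S)},\qquad\rho_j=1-e^{-t_j/\bar n}.$$
Once $q\le\eta$, we have $\rho_j\ge1-e^{-q/(1-\eta)}\ge q$. One further category has mass $1-\kappa$ and conditional law $P_\vartheta$, where $\vartheta$ is drawn independently from a fixed prior. The law lies in the model, and
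$$\tau=\tau_r+(1-\kappa)\vartheta,\qquad\tau_r=p\sum_j\mu_j,\qquad E_h(\tau_r-h\delta)^2\le\kappa^2/J=o(\delta^2).\tag{8}$$

3. *Indistinguishability.* The law of the $n$ cell labels does not depend on the random parameters. Draw these labels, and let $n_j$ count rare cell $j$. It is binomial with mean $(1-\eta)\bar n$. Since $\bar n/\ell\ge c/(q\ell^2)\to\infty$ and $\log J=O(\ell)$, a Chernoff bound gives
$$P(\max_jn_j>\bar n)\le Je^{-c\bar n}\to0 .$$
Outside that event, we generate the rare-cell records from the signed counts. Drop $K_j$ independent uniform points on $[0,\bar n]$. Let the $i$th record of cell $j$ arrive, with $Z=\mu_j$, exactly when $(i-1,i]$ receives a point. Given $t_j$, the points form a Poisson process, so the arrivals are independent with probability $\rho_j$. Again $\mu_j$ is used only when $K_j\ge1$.

   The remaining category is simulated without reference to $h$. Since $Je^{-\sigma^2/4}=O(\ell d_*^{-\eta})\to0$, Lemma 7 yields
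$$\sup_h\operatorname{TV}(Q_h,Q_0)\to0 .\tag{9}$$

4. *Intervals.* Take $\vartheta=0$. By (8) and (9), Lemma 2(b) applies with some $\gamma\to0$. Use (7) and let $\eta\to0$.

5. *Point risk.* Let $h$ be a fair sign, and give $\vartheta$ the prior of Lemma 8(b). The likelihood is a product of a function of $\vartheta$ and a function of the rare-cell parameters. These two sets of parameters are therefore independent given the data, and the Bayes risk equals
$$(1-\kappa)^2E\operatorname{Var}(\vartheta\mid\text{data})+E\operatorname{Var}(\tau_r\mid\text{data}).$$
For inference on $\vartheta$, the data can be simulated from $n$ records of $P_\vartheta$. The first expectation is thus at least $(1-o(1))/N$.

   Every statistic $f$ satisfies
$$E(f-h\delta)^2\ge\int(f^2+\delta^2)\,d(Q_1\wedge Q_{-1})\ge\delta^2\{1-\operatorname{TV}(Q_1,Q_{-1})\}.$$
By (8), (9), and Minkowski's inequality, the second expectation is at least $(1-o(1))\delta^2$.

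   Finally, $\kappa/N=O(\delta/N)=o(N^{-1}+\delta^2)$. The Bayes risk is therefore at least $(1-o(1))(N^{-1}+\delta^2)$. Use (7) and let $\eta\to0$. ∎

## D Proofs of the main results

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and Lemma 2(a) at $\alpha=1/2$.

For the upper bound, the loss is at most four, so we may assume $r^\star_{n,d,q}<1/4$. Then $N>4$, and either $q>1/2$ or $d<N\ell$. In both cases $\min\{d,n\}\le2N\ell$. Under tuning (I), it follows that $e^{\sigma^2/(4\beta)}\le CN^{1/4}$. By (4),
$$\operatorname{Var}T\le\frac CN+\frac{CN^{1/4}\ell\Delta}N\le\frac CN+\frac{C\Delta}{\sqrt N}\le Cr^\star_{n,d,q}.$$
The kernel satisfies $|F_i(t)|\le\min\{1,4/(\sigma^2t)\}$, so (3) gives
$$|ET-\tau|\le(1-q)\min\{1,\ 32d/(N\sigma^2)\}.$$
If $d\le\sqrt N$, this is at most $128/\sqrt N$, because $\sigma^2\ge1/4$. Otherwise $\sigma^2\ge\frac14\log(e+\sqrt N)\ge\ell/8$, and the bias is at most $256\Delta$. The last term of (2) is at most $C/N$. ∎

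*Proof of Theorem 2.* Put $\bar b=\Psi(d/(N\Lambda))$. By Lemma 1(b), $N^{-1}+\bar b^2\sim N^{-1}+b^2$. Lemma 5 with $D=4d$, combined with (2), gives the stated risk bound for each fixed $\beta$. Letting $\beta\uparrow1$ gives the minimax upper bound, and Proposition 2 gives the lower bound. ∎

*Proof of Theorem 3.* Part (a) combines Proposition 1, Lemma 2(a), and Theorem 1.

In part (b), $b\sim\bar b$ and $N^{-1/2}=o(b)$. Proposition 2 gives the lower bound. For the upper bound, fix $\beta\in(1-\alpha,1)$ and use tuning (II). By Lemma 5 and Chebyshev's inequality, $|\tilde\tau-\tau|\le\beta^{-4}b$ with probability tending to one uniformly over the model.

With probability $(1-\alpha)/\beta$, report $[\tilde\tau-\beta^{-4}b,\ \tilde\tau+\beta^{-4}b]\cap[-1,1]$. Otherwise report $\{0\}$. This procedure is eventually honest, and its expected length is at most $2(1-\alpha)\beta^{-5}b$. Let $\beta\uparrow1$. ∎

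*Proof of Theorem 4.*

1. *Lower bounds.* For $d\ge4$, take a trial with $\lfloor d/4\rfloor$ categories and floor $q'=\epsilon/(1-\epsilon)$. Turn each record into an observational one as follows. The covariate is the trial cell. The treatment $B$ is $R$ multiplied by an independent $\operatorname{Bernoulli}(1-\epsilon)$ variable. The outcome is $(1+Z)/2$ if $B=1$, and a fair coin if $B=0$.

   The propensities $(1-\epsilon)\rho_j$ lie in $[\epsilon,1-\epsilon]$, and $\theta_Z=\tau/2$. Hence
$$\mathfrak R^Z_{n,d,\epsilon}\ge\tfrac14\,\mathfrak R^+_{n,\lfloor d/4\rfloor,q'} .$$
In (a), $\epsilon\le q'\le4\epsilon/3\le1/3$, so Theorem 1 gives the lower bound. In (b), $nq'\sim N$, so Theorem 2 and Lemma 1 give it. The rounding is harmless because the profile term is negligible for bounded $d$.

   For $d\le3$, apply the same map to the family $P_\vartheta$ with a constant covariate, and use Lemma 8.

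2. *Upper bound in (a).* Following [S, Lemma 5], give each observational record an independent fair assignment $A$, and set $S=0$ and $R=1\{A=B\}$. The resulting records have the observed law of a member of $\mathcal M^+_{n,d,\epsilon}$ with $\tau=\theta_Z$. Thus $\mathfrak R^Z_{n,d,\epsilon}\le\mathfrak R^+_{n,d,\epsilon}$, and Theorem 1 applies.

3. *Upper bound in (b) for very large alphabets.* Passing to subsequences, we may assume that $d/(N\ell)$ either diverges or stays bounded. If it diverges, the claimed limit is $1/4$. The midpoint of the bounds of Manski [1990], namely $(2n)^{-1}\sum_i(2B_i-1)(2Y_i-1)$, has absolute bias at most $1/2$ and variance at most $1/(4n)$.

4. *Upper bound in (b) otherwise.* Let $Z=(2B-1)(2Y-1)$. For each cell $j=(a,x)$, treat the records with $(B,X)=(a,x)$ as arrived and those with $(B,X)=(1-a,x)$ as missing. Compute (1) under tuning (II) with $q=\epsilon$, and use $T/2$ in steps 2 and 3 of Algorithm 1.

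   For the analysis, write $T=T_1+T_2$. Here $T_1$ contains the less likely arm of each category, with ties broken arbitrarily, and $T_2$ contains the other arm. Under Poisson sampling, each comes from an array with $d$ cells. The floors are $\epsilon$ and $1/2$, and the two targets sum to $2\theta_Z$.

   Lemma 5 controls $T_1$, with $\bar b=\Psi(d/(4N\Lambda))$. For $T_2$ we have $w_j\le t_j$, so (3) bounds its bias by
$$\frac d{m(1-\beta)}=O\Big(\epsilon\ell\cdot\frac d{N\ell}\Big)=o(\bar b).$$
By (4) with floor $1/2$, together with (5) and $n/N\to\infty$, the standard deviation of $T_2$ is $o(N^{-1/2}+\bar b)$.

   Minkowski's inequality and the argument for (2) bound the risk by $\frac14(\beta^{-6}+o(1))(N^{-1}+\bar b^2)$. Let $\beta\uparrow1$ and apply Lemma 1(b). ∎

## References

[S] Source manuscript on minimax estimation and honest intervals in balanced randomized trials with selectively observed binary outcomes. The copy consulted gives no title or authors.

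Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68. arXiv:2101.07781.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

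Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics* 25.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
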